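# The Cost of Neighbor Sampling in Contractive Graph Neural Networks – Technical Report

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are evaluated on large graphs by sampling neighborhoods, and the known guarantees for Lipschitz networks use a number of samples exponential in the depth. It has been open how much of this neighbor explosion is unavoidable. We answer this question uniformly over graphs and widths, up to constant factors in the exponent. Evaluating one node of a contractive GNN of depth $L$ to accuracy $\varepsilon$ takes
$$\exp\Theta\Big(\sqrt{L\log(1/\varepsilon)}+\log(1/\varepsilon)\Big)$$
queries. The upper bound comes from a multilevel sampler that is itself nearly contractive. The lower bound hides one bit in the leaves of a tree while losing almost no signal per layer. We also determine the effect of the threshold $\tau$ at which singular values are clipped. For $\tau<1$ the worst cost over all depths is $\varepsilon^{-\Theta(1/\sqrt{1-\tau})}$, and for $\tau>1$ the cost grows as $\exp\Theta(L\sqrt{\tau-1})$.

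## 1 Introduction

GNNs are routinely applied to graphs that are too large to process in full. The prediction at a node depends on its entire $L$-hop neighborhood, so practical methods sample a few neighbors at each hop [1]. The sample still multiplies in size with every layer, a difficulty known as neighbor explosion. Stored embeddings reduce the cost during training [2], but they require passes over the whole graph. Sato, Yamada and Kashima [3] formalized the underlying question: how many queries are needed to approximate one embedding, independently of the size of the graph? They gave a bound of roughly $\varepsilon^{-2L}$, proved it optimal for one layer, and left the deeper case open. The same question arises for repeatedly nested expectations [4].

Multilevel Monte Carlo [5, 6] is the strongest general technique for this problem. Syed and Wang [7] obtain cost $\varepsilon^{-2-\delta}$ for Lipschitz nested expectations of fixed depth, and multilevel Picard methods give cost polynomial in $1/\varepsilon$ for strictly contractive Bellman equations [8]. These schemes pay at least a constant factor per layer. Their bounds are therefore exponential in $L$, and at contraction rate $\tau$ their exponent of $1/\varepsilon$ is at least of order $1/(1-\tau)$. For the special case of optimal stopping, cost polynomial in the depth is possible at fixed accuracy [9]. Exponential lower bounds are known for planning [10], but they rely on maximizing over branches. For averaging followed by 1-Lipschitz maps, we know of no published lower bound that is superpolynomial in the depth.

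Bechler-Speicher and Eliasof [11] recently showed how to make GCN and GraphConv layers contractive, meaning 1-Lipschitz. They separate the node and channel axes with a Kronecker product, split a unit budget between the self and neighbor terms, and clip singular values to meet that budget. We construct a sampler for networks of such layers. It carries estimates at several levels of accuracy, which form a new axis. The clipped layers act on the channels, and we design operators on the levels that are almost contractive as well. The resulting cost at constant accuracy is $2^{O(\sqrt L)}$. We prove that no algorithm does better, and Theorem 2.3 gives the full dependence on depth, accuracy and clipping threshold.

Several ingredients are borrowed. The sampler uses multilevel differences with random sample counts [5, 6], the weights $2/(j+2)$ familiar from Nesterov's method [12], and the updating formula for a weighted variance [13]. The lower bounds use recursive secret sharing [14], hidden random directions as in optimization lower bounds [15], and the MaxMin activation [16]. They move a signal by many small rotations, as in the quantum Zeno effect [17].

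## 2 Forcing Neighbor Explosion in Contractive GNNs

We first state the model and the main result. We then prove its lower bound in two settings: for a network that the algorithm knows completely, and for a network of polynomial width whose updates it can only evaluate.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Logarithms are natural. In layer $l$, node $v$ has a probability distribution $P_{l,v}$ on its incoming edges, which may include a self-loop. An edge $e$ has a source $u(e)$ and carries a matrix $M_{l,e}$. *Mean aggregation* is the case of uniform $P_{l,v}$ and $M_{l,e}=I$.

**Definition 2.1 ($\tau$-clipped GNN).** Starting from input features $h_v^{(0)}$, a $\tau$-clipped GNN computes
$$h_v^{(l)}=\phi_{l,v}\Big(\mathbb E_{e\sim P_{l,v}}\,M_{l,e}\,h^{(l-1)}_{u(e)}\Big),\tag{1}$$
where $\|M_{l,e}\|\le1$, every update $\phi_{l,v}$ is $\tau$-Lipschitz, and $|h_v^{(l)}|\le1$ for all $v$ and $l$. It is *contractive* if $\tau=1$.

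Section 3 shows that the layers of [11] have this form. We will often *rescale by $\kappa$*, replacing $\phi_{l,v}(z)$ by $\kappa^l\phi_{l,v}(\kappa^{1-l}z)$. This multiplies $h^{(l)}$ by $\kappa^l$ and every Lipschitz constant by $\kappa$.

**Definition 2.2 (Query complexity).** A query draws an edge from some $P_{l,v}$, revealing its source and matrix, or reads one input feature, or evaluates one update at one point. Let $Q_\tau(L,\varepsilon)$ be the least number of queries with which a randomized algorithm approximates the final feature of a given node to within $\varepsilon$, with probability at least $2/3$. The algorithm must succeed on every graph and every $\tau$-clipped GNN of any width and depth at most $L$.

**Theorem 2.3 (Cost of neighbor sampling).** There is an absolute constant $\varepsilon_0>0$ such that for all $L\ge1$ and $\varepsilon\le\varepsilon_0$, with $\lambda=\log(1/\varepsilon)$,
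$$\log Q_\tau(L,\varepsilon)=\begin{cases}\Theta\big(\lambda+\min\{\sqrt{L\lambda},\ \lambda/\sqrt{1-\tau}\}\big),&\tfrac12\le\tau<1,\\[2pt] \Theta\big(\lambda+\sqrt{L\lambda}+L\sqrt{\tau-1}\big),&1\le\tau\le2.\end{cases}$$
The implied constants are absolute. The same estimates hold if all updates are given to the algorithm for free.

A parity of $2^J$ leaves is hard to compute, but a contractive network that computes it directly halves the signal at every layer. We spread each doubling of the difficulty over $m$ layers, which together lose only a fraction $O(1/m)$ of the signal.

**Amplitudes.** Fix integers $J\ge1$ and $m\ge2$, and put $L=Jm$ and $\eta=\pi/(2m)$. Vectors in $\mathbb R^{J+1}$ are indexed by $0,\dots,J$, and entries outside this range are zero. For $l=(n-1)m+t$ with $1\le n\le J$ and $0\le t\le m$, define $a^{(l)}\in\mathbb R^{J+1}$ by
$$\big(a^{(l)}_{n-1},a^{(l)}_n\big)=\frac{\cos^l\eta}{\sqrt2}\,(\cos t\eta,\ \sin t\eta),$$
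with all other entries zero. When $l$ has two such representations, they give the same vector.

For $l<L$, take the representation with $t<m$. Define a map $G_l(x,y)=(p,q)$ on pairs of vectors by $(q_{j-1},p_j)=(y_{j-1},x_j)$ for $j\ne n$. To obtain $(q_{n-1},p_n)$, rotate $(y_{n-1},x_n)$ counterclockwise by $2\eta$ and take entrywise absolute values. This map is 1-Lipschitz.

Let $(p^{(l)},q^{(l)})=G_l(a^{(l)},a^{(l)})$. These vectors are nonnegative, and for every $j$,
$$\big(q^{(l)}_{j-1}\big)^2+\big(p^{(l)}_j\big)^2=\big(a^{(l)}_{j-1}\big)^2+\big(a^{(l)}_j\big)^2,\tag{2}$$
$$\tfrac12\big(p_j^{(l)}+q_j^{(l)}\big)\ge a_j^{(l+1)}.\tag{3}$$
Equation (2) holds because rotations preserve length. Inequality (3) holds because the average of the unit vectors at angles $t\eta$ and $(t+2)\eta$ has length $\cos\eta$ and angle $(t+1)\eta$. Summing (2) gives $|p^{(l)}|^2+|q^{(l)}|^2=\cos^{2l}\eta$.

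Both constructions use mean aggregation on the complete binary tree of height $L$, directed toward the root. Leaves have height $0$ and a self-loop, and all other nodes have input feature zero. A node of height $l$ affects the output only through its feature in layer $l$.

**Known updates.** Here the only unknowns are the features of the leaves.

**Proposition 2.4 (Hiding a bit from a known network).** There are fixed 1-Lipschitz updates $\phi_1,\dots,\phi_L$, shared by all nodes, and two distributions on inputs, indexed by $b\in\{0,1\}$, such that:

1. All features satisfy $|h_v^{(l)}|\le\cos^l\eta$.
2. The root always outputs $\frac12(-1)^b\cos^L\eta$.
3. The joint law of the features of any set of fewer than $2^J$ leaves does not depend on $b$.

*Proof.* **Labels.** We give each node a random label $s=(s_0,\dots,s_{J+1})$, whose entries are bit strings. We write $s_{\le j}=(s_0,\dots,s_j)$ and let $s_{J+2}$ be empty. At the root, $s_{J+1}=b$ and the other entries are empty.

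Given the label $s$ of a node, draw fresh independent uniform strings $r_j$, each as long as $s_{j+1}$. Child $i\in\{0,1\}$ receives the label $c^i$, where
$$c^0_j=(s_j,\ r_j),\qquad c^1_j=(s_j,\ r_j\oplus s_{j+1}),$$
and the *side bit* $i$ is appended to $c^i_0$. The lengths of the entries depend only on their index and the height. The construction has four immediate properties, for $0\le j\le J$:

- (a) $c^i_{\le j}$ determines $s_{\le j}$.
- (b) $c^0_j$ and $c^1_j$ together determine $s_{j+1}$.
- (c) $c^i_{\le j+1}$ determines $c^{1-i}_{\le j}$.
- (d) The law of $c^i_{\le j}$ given $s$ depends only on $s_{\le j}$.

**Features.** Take orthonormal vectors $\delta[\cdot]$, one for each of the finitely many possible prefixes. For a node of height $l<L$ with label $s$, whose sibling has label $\tilde s$, set
$$f_l(s)=\sum_{j=0}^J\Big(p_j^{(l)}\,\delta[s_{\le j}]+q_j^{(l)}\,\delta[\tilde s_{\le j}]\Big).$$
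By (c), this is a function of $s$ alone. Its norm is $\cos^l\eta$. At the root, set $f_L(s)=\frac12(-1)^b\cos^L\eta$. The input feature of a leaf is $f_0(s)$.

Suppose two labels $s,s'$ at height $l\ge 1$ first differ at index $k$, and put
$$D_k=2\sum_{j\ge k}\Big(\big(a^{(l)}_{j-1}\big)^2+\big(a^{(l)}_j\big)^2\Big).$$
We claim that
$$|f_l(s)-f_l(s')|^2\le D_k.\tag{4}$$
There are three cases.

- If $l<L$ and $k=0$, both vectors have nonnegative coordinates. Their squared distance is at most $2\cos^{2l}\eta=D_0$.
- If $l<L$ and $k\ge1$, the side bits agree, so the prefixes of $s,s'$ are distinct from those of their siblings. The former differ only for $j\ge k$. By (c), the latter differ only for $j\ge k-1$. Now (2) gives (4).
- If $l=L$, then $k=J+1$ and both sides equal $\cos^{2L}\eta$.

**Updates.** The mean of the features of the two children is
$$z=\sum_{j=0}^J\frac{p_j^{(l-1)}+q_j^{(l-1)}}2\Big(\delta[c^0_{\le j}]+\delta[c^1_{\le j}]\Big).$$
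By (3), the $j$-th coefficient is at least $a_j^{(l)}$. Let $z$ and $z'$ arise from $s$ and $s'$, with any choices of the strings $r_j$. By (a), the prefixes of both children change for every $j\ge k$. By (b), the prefix of at least one child changes for $j=k-1$ when $k\ge1$. Terms with different $j$ or different side bits are orthogonal, so
$$|z-z'|^2\ge2\big(a^{(l)}_{k-1}\big)^2+4\sum_{j\ge k}\big(a_j^{(l)}\big)^2=D_k.$$

Together with (4), this shows that $z\mapsto f_l(s)$ is well defined and 1-Lipschitz on the set of possible means. Kirszbraun's theorem [18] states that a 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space. Let $\phi_l$ be such an extension, followed by projection onto the ball of radius $\cos^l\eta$. By induction, a node of height $l$ with label $s$ has $h^{(l)}=f_l(s)$. This proves the first two claims.

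**Secrecy.** We show by induction on the height that, for $0\le j\le J$, the law of fewer than $2^j$ leaf features below a node, given its label $s$, depends only on $s_{\le j}$. For $j=0$ there are no features. At a leaf, only $p_0^{(0)},p_1^{(0)},q_0^{(0)}$ can be nonzero, so the feature is a function of $s_{\le1}$ by (c).

At any other node, let $j\ge1$. One child, say $1-i$, has fewer than $2^{j-1}$ of the chosen leaves below it, and child $i$ has fewer than $2^j$. The two subtrees are independent given the children's labels. By induction, the conditional law of the features depends only on $(c^i_{\le j},c^{1-i}_{\le j-1})$. By (c), this pair is a function of $c^i_{\le j}$, and by (d), its law depends only on $s_{\le j}$.

At the root, $s_{\le J}$ consists of empty strings, which proves the third claim. ∎

The third claim also defeats adaptive algorithms. After fixing the algorithm's coins, a transcript of fewer than $2^J$ reads is the event that fewer than $2^J$ specified leaves take specified values. Its probability is the same for both values of $b$.

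The example can be made undirected. Recursively replace each child subtree by $B$ identical copies and forget the orientation. The parent then perturbs each mean by at most $1/B$, so the output moves by at most $L/B$. Reading a copy of a leaf reveals no more than reading the original.

The updates can also be taken to be clipped multilayer perceptrons. On a compact set, every Euclidean 1-Lipschitz map is a uniform limit of ReLU networks whose weights have spectral norm at most one [19, 20], and the approximation errors of the $L$ updates only add.

**Polynomial width.** The preceding network is extremely wide. If the algorithm accesses updates only by evaluating them, as sampling methods do, polynomial width is enough.

**Proposition 2.5 (Hiding a bit at polynomial width).** There is a random contractive GNN of width $O(L^4)$, depending on a uniform bit $b$, with $|h_v^{(l)}|\le\cos^l\eta$. Its output has sign $(-1)^b$ and magnitude at least $\frac14\cos^L\eta$. No algorithm making fewer than $2^J$ queries finds $b$ with probability $2/3$.

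*Proof.* Put $\zeta=1/(2L)$ and $D=32L^2m^2(J+4)$. Divide the coordinates into blocks of size $D$, one for each pair $(i,j)\in\{0,1\}\times\{0,\dots,J\}$. For each non-root node $v$ on side $i$ and each $j$, draw an independent uniform unit vector $\theta_{v,j}$ in block $(i,j)$. Writing $\tilde v$ for the sibling of $v$, the map
$$U_v(p,q)=\sum_j\big(p_j\theta_{v,j}+q_j\theta_{\tilde v,j}\big)$$
is a linear isometry. A leaf $v$ has input feature $U_v(p^{(0)},q^{(0)})$.

Let $v$ have height $l\ge1$ and children $c,\tilde c$. Its update in layer $l$ first projects the argument onto the ball of radius $\cos^{l-1}\eta$, obtaining $z$. For each child it computes
$$t_{c,j}=\min\Big\{a_j^{(l)},\ \frac{\big(\langle z,\theta_{c,j}\rangle-\zeta a_j^{(l)}\big)_+}{1-\zeta}\Big\}.$$
If $l<L$, it returns $U_v\big(G_l(\max(t_c,t_{\tilde c}),\min(t_c,t_{\tilde c}))\big)$, with entrywise maximum and minimum. The root returns $(-1)^b\min(t_{c,J},t_{\tilde c,J})$. All other updates are zero.

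Sorting a pair is 1-Lipschitz, so each update is $(1-\zeta)^{-1}$-Lipschitz. By (3) and induction, the true computation has $t_c=t_{\tilde c}=a^{(l)}$, and $h_v^{(l)}=U_v(p^{(l)},q^{(l)})$ for $l<L$. The output is $(-1)^b\cos^L\eta/\sqrt2$. Rescaling by $1-\zeta$ makes the network contractive and multiplies the output by $(1-\zeta)^L\ge\frac12$. It does not change the information in a query, so we analyze the unscaled network.

Let $N(v)$ count the leaves below $v$ that have been read so far. Call $\theta_{v,j}$ *open* if $N(v)\ge2^{j-1}$ or $N(\tilde v)\ge2^j$, and *closed* otherwise. If one of $\theta_{c,j},\theta_{\tilde c,j}$ is open, the parent $v$ has $N(v)\ge2^{j-1}$. If both are open, then $N(v)\ge2^j$.

Consider a modified oracle that sets $t_{c,j}=0$ whenever $\theta_{c,j}$ is closed. In its answer at $v$, the pair $(q_{j-1},p_j)$ can be nonzero only if the maximum at index $j$ or the minimum at index $j-1$ is nonzero. In either case $N(v)\ge2^{j-1}$, so $\theta_{v,j}$ and $\theta_{\tilde v,j-1}$ are open. Reading a leaf $v$ involves only $\theta_{v,0},\theta_{v,1},\theta_{\tilde v,0}$, all of which are then open.

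The modified answers therefore involve only open vectors, and the closed vectors remain uniform given the transcript. With fewer than $2^J$ queries the modified root always answers zero, so the transcript is independent of $b$.

A real answer differs from the modified one only if $\langle z,\theta_{c,j}\rangle>\zeta a^{(l)}_j>0$ for a closed vector. At most four vectors are relevant to each query. Every nonzero amplitude satisfies
$$a_j^{(l)}\ge\frac{\cos^l\eta\,\sin\eta}{\sqrt2}\ge\frac{\cos^{l-1}\eta}{2m}\ge\frac{|z|}{2m}.$$
We apply the spherical cap bound $\Pr(\langle z,\theta\rangle>s|z|)\le e^{-Ds^2/2}$ [21] with $s=1/(4Lm)$. The two oracles ever disagree with probability at most $2^J\cdot4e^{-J-4}<1/6$. The success probability is thus below $2/3$. ∎

*Proof of the lower bound in Theorem 2.3.* A single layer can compute a mean, whose estimation takes $\Omega(\varepsilon^{-2})$ queries [3]. Hence $\log Q_\tau=\Omega(\lambda)$ if $\varepsilon_0$ is small. We also require $\varepsilon_0\le1/100$.

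Rescale either construction by $\min\{\tau,1/\cos\eta\}$. The result is $\tau$-clipped, and its output has magnitude at least $\frac14\min\{1,\tau\cos\eta\}^{Jm}$. Since $-\log\cos\eta\le\eta^2\le2.5/m^2$, this magnitude exceeds $\varepsilon$ whenever
$$Jm\,\big(2.5/m^2-\log\tau\big)_+\le\lambda/2.\tag{5}$$
An $\varepsilon$-approximation then reveals $b$. With $L$ again denoting the allowed depth, (5) and $Jm\le L$ imply $Q_\tau(L,\varepsilon)\ge2^J$.

For $\tau\le1$, let $T=\min\{L,\lambda/(1-\tau)\}$, with $T=L$ when $\tau=1$. We need $\log Q_\tau=\Omega(\sqrt{T\lambda})$, and may assume $T\ge\lambda$. Choose $m=\lceil2\sqrt{T/\lambda}\rceil$ and $J=\lfloor T/(8m)\rfloor$. Using $-\log\tau\le2(1-\tau)$, the left side of (5) is at most $(0.625\lambda+2\lambda)/8$. Also $J\ge\sqrt{T\lambda}/24-1$.

For $\tau>1$, the bound for $\tau=1$ still applies. In addition, $m=\lceil\sqrt{2.5/\log\tau}\rceil\ge2$ makes the left side of (5) zero, so we may take $J=\lfloor L/m\rfloor\ge\Omega(L\sqrt{\tau-1})-1$. In both cases, the bound $\Omega(\lambda)$ absorbs the additive constant and covers the case $J=0$. ∎

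## 3 Implementing an Optimal Sampler

We now construct a sampler that matches Propositions 2.4 and 2.5. It follows one main neighbor and corrects the result with occasional, cheaper side samples. We first prove contractivity estimates for the operators that combine the samples. We then analyze the sampler and specialize it to GCN and GraphConv.

Fix integers $J\ge m\ge2$, to be chosen afresh, and put $\beta=2/(m+2)$. Define
$$\gamma_j=\frac2{\min\{j,m\}+2},\qquad S_0=1,\qquad S_j=\frac{S_{j-1}}{1-\gamma_j},\qquad w_j=\gamma_jS_j.$$
Then $S_j=w_0+\dots+w_j$. For $j\le m$ we have $w_j=j+1$, and for $j\ge m$ we have $w_{j+1}=w_j/(1-\beta)$. In particular,
$$w_{j+1}\le2w_j,\qquad S_J\ge\beta^{-2}e^{\beta(J-m)}.\tag{6}$$

A *ladder* of height $J$ is a list of vectors $y=(y_0,\dots,y_J)$, one for each level of accuracy. We write $h\mathbf 1$ for the constant ladder with entries $h$, and
$$\|y\|_w^2=\sum_jw_j|y_j|^2,\qquad\bar y_j=\frac1{S_j}\sum_{i\le j}w_iy_i,\qquad\Delta_iy=y_i-y_{i-1}.$$
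A matrix $M$ acts on ladders as $I\otimes M$, whose norm is $\|M\|$. Likewise, a 1-Lipschitz update applied to every level is 1-Lipschitz for $\|\cdot\|_w$. On the level axis we use
$$(Hy)_j=(1-\gamma_j)y_j+\gamma_jy_{j-1},\qquad(Ky)_j=y_j-\bar y_j,$$
with $(Hy)_0=y_0$. The operator $H$ splits a unit budget between a level and its predecessor, and it preserves constant ladders. The operator $K$ annihilates them.

**Proposition 3.1 (Contractivity on the level axis).** For every ladder $y$,
$$\|Hy\|_w^2\le(1+2\beta^2)\|y\|_w^2+2\max_j|y_j|^2,\tag{7}$$
$$\|Ky\|_w^2+\frac1{18}\sum_{i\ge1}w_i\gamma_i|\Delta_iy|^2\le\|y\|_w^2.\tag{8}$$
If $y_0=0$, then
$$(Hy)_j=(Ky)_j+\sum_{1\le i<j}g_{ji}\,\Delta_iy,\tag{9}$$
where $g_{ji}=1-S_{i-1}/S_j$ lies in $[0,(j-i+1)\gamma_i]$.

*Proof.* Let $c_j=w_j\gamma_j$. This sequence is increasing, with $c_j\le2c_{j-1}$ and $c_m<2$. By convexity,
$$\|Hy\|_w^2\le\|y\|_w^2+c_1|y_0|^2+\sum_{j=1}^J(c_{j+1}-c_j)|y_j|^2.$$
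The additional coefficients of $|y_0|^2,\dots,|y_{m-1}|^2$ sum to $c_m$. For $j\ge m$, we have $c_{j+1}-c_j=\beta^2w_j/(1-\beta)\le2\beta^2w_j$. This proves (7).

Put $d_0=0$ and $d_j=y_j-\bar y_{j-1}$, so that $(Ky)_j=(1-\gamma_j)d_j$. Expanding squares gives
$$S_{j-1}|\bar y_{j-1}|^2+w_j|y_j|^2=S_j|\bar y_j|^2+w_j(1-\gamma_j)|d_j|^2.$$
We sum over $j\ge1$ and use $\gamma_j\le2/3$ to obtain
$$\|y\|_w^2-\|Ky\|_w^2\ge\sum_jc_j(1-\gamma_j)|d_j|^2\ge\frac13\sum_jc_j|d_j|^2.$$
Since $\Delta_iy=d_i-(1-\gamma_{i-1})d_{i-1}$, we also have $\sum_ic_i|\Delta_iy|^2\le6\sum_jc_j|d_j|^2$. This proves (8).

Summation by parts gives $(Ky)_j=\sum_{i=1}^j(S_{i-1}/S_j)\Delta_iy$. If $y_0=0$ and $j\ge1$, then $(Hy)_j=\sum_{1\le i<j}\Delta_iy+(1-\gamma_j)\Delta_jy$. The coefficients of $\Delta_jy$ agree, which yields (9). Finally, $g_{ji}=1-\prod_{k=i}^j(1-\gamma_k)\le(j-i+1)\gamma_i$. ∎

By (9), the two operators differ at level $j$ only through lower levels, which are cheaper to sample. The sampler uses this to apply $H$ to its bias and $K$ to its noise.

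**The sampler.** The procedure $\mathrm{Ladder}(v,l,n)$, for $1\le n\le J$, returns a ladder of height $n$ that estimates $h_v^{(l)}$. For $l=0$ it returns $(0,h_v^{(0)},\dots,h_v^{(0)})$. For $l\ge1$, a *message of height $i$* is obtained by drawing $e\sim P_{l,v}$ and multiplying each entry of $\mathrm{Ladder}(u(e),l-1,i)$ by $M_{l,e}$. All draws below are independent.

1. Draw one message $Y$ of height $n$.
2. For each $1\le i<j\le n$, draw a Poisson variable $N_{ji}$ of mean $\mu_{ji}=400\,\gamma_i4^{j-i}$. Draw $N_{ji}$ messages $Y^{j,i,t}$ of height $i$.
3. For $0\le j\le n$, form
$$Z_j=(HY)_j+\sum_{1\le i<j}\frac{g_{ji}}{\mu_{ji}}\sum_{t=1}^{N_{ji}}\big(\Delta_iY^{j,i,t}-\Delta_iY\big).$$
4. Return $y_0=0$ and $y_j=\Pi\,\phi_{l,v}(Z_j)$ for $j\ge1$, where $\Pi$ projects onto the unit ball.

The final estimate is $\bar y_J$, where $y=\mathrm{Ladder}(v,L,J)$.

**Proposition 3.2 (Error and cost).** On a contractive GNN,
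$$\mathbb E|\bar y_J-h_v^{(L)}|^2\le5\exp\big(2\beta^2L-\beta(J-m)\big),$$
and the expected number of queries is at most $(J+1)(L+1)\,8^Je^{600\beta L+m+2}$.

*Proof.* **Error.** The formula for $Z_j$ does not depend on $n$ and uses only $Y_0,\dots,Y_j$ from the main message. By induction on $l$, levels $0,\dots,i$ of a call have the same law as a call of height $i$. In particular, $\Delta_iY^{j,i,t}$ and $\Delta_iY$ have the same law.

Define
$$\mathcal E_l=\sup_v\ \mathbb E\big\|\mathrm{Ladder}(v,l,J)-h_v^{(l)}\mathbf 1\big\|_w^2,$$
so that $\mathcal E_0\le1$. Consider a call of height $J$ in layer $l\ge1$. Let $\xi=M_{l,e}h^{(l-1)}_{u(e)}$ be the exact message along the edge drawn in step 1, and let $R=Y-\xi\mathbf 1$. A superscript $\circ$ denotes a random variable minus its expectation. Because $\|I\otimes M_{l,e}\|\le1$,
$$\|\mathbb ER\|_w^2+\mathbb E\|R^\circ\|_w^2=\mathbb E\|R\|_w^2\le\mathcal E_{l-1}.$$
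Moreover $|R_j|\le2$ for every $j$.

The ladders $Y^\circ$ and $R^\circ$ differ by a constant ladder, so $KY^\circ=KR^\circ$ and $\Delta_iY^\circ=\Delta_iR^\circ$. Since $Y_0^\circ=0$, we may apply (9) to $Y^\circ$, which gives
$$Z_j-\mathbb E\xi=(H\,\mathbb ER)_j+(KR^\circ)_j+\sum_{1\le i<j}g_{ji}B_{ji},$$
where
$$B_{ji}=\Big(1-\frac{N_{ji}}{\mu_{ji}}\Big)\Delta_iR^\circ+\frac1{\mu_{ji}}\sum_{t=1}^{N_{ji}}\big(\Delta_iY^{j,i,t}\big)^\circ.$$

Given step 1, the vectors $B_{ji}$ are independent and centered. The second part of $B_{ji}$ remains centered when we also condition on $N_{ji}$. Its two parts are therefore orthogonal in $L^2$, and each has second moment $\mathbb E|\Delta_iR^\circ|^2/\mu_{ji}$. As $KR^\circ$ is centered too, all cross terms vanish:
$$\mathbb E\|Z-(\mathbb E\xi)\mathbf 1\|_w^2=\|H\,\mathbb ER\|_w^2+\mathbb E\|KR^\circ\|_w^2+\sum_{i\ge1}\mathbb E|\Delta_iR^\circ|^2\sum_{j>i}\frac{2w_jg_{ji}^2}{\mu_{ji}}.$$
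By (6) and the bound on $g_{ji}$, the inner sum is at most
$$\frac{2w_i\gamma_i}{400}\sum_{k\ge1}(k+1)^22^{-k}=\frac{22}{400}\,w_i\gamma_i\le\frac{w_i\gamma_i}{18}.$$
Applying (7) to $\mathbb ER$ and (8) to $R^\circ$, we conclude that
$$\mathbb E\|Z-(\mathbb E\xi)\mathbf 1\|_w^2\le(1+2\beta^2)\mathcal E_{l-1}+8.$$

The map $\Pi\phi_{l,v}$ is 1-Lipschitz and sends $\mathbb E\xi$ to $h_v^{(l)}$. Resetting level zero adds at most $1$. Hence $\mathcal E_l\le(1+2\beta^2)\mathcal E_{l-1}+9$, and
$$\mathcal E_L\le\Big(1+\frac9{2\beta^2}\Big)e^{2\beta^2L}\le5\beta^{-2}e^{2\beta^2L}.$$
By convexity, the mean squared error of $\bar y_J$ is at most $\mathcal E_L/S_J$. The error bound now follows from (6).

**Cost.** Give a call of height $n$ the weight
$$F_n=8^n\prod_{i=1}^{n-1}\frac{\gamma_i}\beta.$$
Each factor in the product is at least one, so $F_n\ge1$ and $\gamma_iF_i\le\beta\,8^{i-n}F_n$ for $i<n$. The product is at most $(m+2)^{m+2}/(m+2)!\le e^{m+2}$.

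A call of height $n$ makes one call of height $n$ in the next layer down. For each $i<n$, it makes on average $\sum_{j=i+1}^n\mu_{ji}\le600\gamma_i4^{n-i}$ calls of height $i$. Their expected total weight is at most
$$F_n+600\beta F_n\sum_{i<n}2^{i-n}\le(1+600\beta)F_n.$$
Summing over layers, the expected number of calls is at most $(L+1)e^{600\beta L}F_J$. Each call accounts for at most $J+1$ queries, including the edge draw that created it. ∎

*Proof of the upper bound in Theorem 2.3.* For $\tau=1$, choose
$$m=\lceil\sqrt{L/\lambda}\rceil+1,\qquad J=m+\lceil15\lambda/\beta\rceil.$$
Then $\beta\le2\sqrt{\lambda/L}$ and $J=O(\lambda+\sqrt{L\lambda})$. By Proposition 3.2, the mean squared error is at most $5e^{-7\lambda}\le\varepsilon^2/6$, and the expected cost is at most $\exp O(\lambda+\sqrt{L\lambda})$. Stop the sampler if it exceeds six times this bound. Two applications of Markov's inequality give success probability at least $2/3$.

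For $1<\tau\le2$, rescale by $1/\tau$ and use accuracy $\varepsilon\tau^{-L}$. This replaces $\lambda$ by $\lambda+L\log\tau$, which gives the exponent $O(\lambda+\sqrt{L\lambda}+L\sqrt{\tau-1})$.

For $\tau<1$, the bound for $\tau=1$ applies. If the depth exceeds $L'=\lceil\log(2/\varepsilon)/(1-\tau)\rceil$, we can also keep only the last $L'$ layers, start them from zero features, and follow each update by $\Pi$. This changes the output by at most $\tau^{L'}\le\varepsilon/2$. Evaluating the shortened network to accuracy $\varepsilon/2$ costs $\exp O(\lambda/\sqrt{1-\tau})$. ∎

**Contractive GCN.** Consider a layer $X\mapsto\sigma(AXW)$, where $\sigma$ acts on rows, is 1-Lipschitz, and may include a bias. Let the singular values of $W$ be clipped at $\tau$. If $A$ is row-stochastic, this is (1) with $P_{l,v}$ given by row $v$ of $A$, with $M_{l,e}=I$, and with $\phi_{l,v}(z)=\sigma(W^\top z)$.

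For the symmetric normalization of an undirected graph, which has $\|A\|=1$, set $h_v=X_v/\sqrt{\deg v}$. We again obtain mean aggregation, now with the $\tau$-Lipschitz update $z\mapsto\sigma(\sqrt{\deg v}\,W^\top z)/\sqrt{\deg v}$. The upper bound applies in both cases, with $\varepsilon$ measured relative to a known bound on $|h_v^{(l)}|$.

**Contractive GraphConv.** Consider $X\mapsto\sigma(XW_1+AXW_2)$ with row-stochastic $A$. Following [11], clip the weights so that $\|W_1\|\le\alpha\tau$ and $\|W_2\|\le(1-\alpha)\tau$, where $0<\alpha<1$. The budget $\alpha$ becomes a sampling probability. With probability $\alpha$, take a self-loop with matrix $W_1^\top/(\alpha\tau)$. Otherwise, sample a neighbor from row $v$ of $A$ and use the matrix $W_2^\top/((1-\alpha)\tau)$. With $\phi_{l,v}(z)=\sigma(\tau z)$ this is exactly (1), so the self term needs no additional branching. The symmetric normalization is handled as for GCN.

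**Nested expectations.** The sampler never uses finiteness of the graph. Taking the nodes to be the histories of a simulated process turns (1) into a repeatedly nested expectation, and both hard instances are of this form. Theorem 2.3 therefore also gives the dimension-free cost of bounded nested expectations with $\tau$-Lipschitz vector-valued nonlinearities.

## 4 Summary

We determined the width-independent query complexity of evaluating a clipped GNN, up to constant factors in the exponent. At the contractive threshold and constant accuracy it is $2^{\Theta(\sqrt L)}$, so contractivity removes exponential neighbor explosion but does not allow polynomial cost. The upper bound covers clipped GCN and GraphConv layers at every width. The lower bounds use general Lipschitz updates, and they need very large width when those updates are known in full. We do not determine the optimal constants, the cost for known networks of small width, or whether the lower bound persists with a single ReLU layer per aggregation.
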